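# Active Sequential Signal Detection up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signals are to be detected among $K$ data streams, sampled one at a time, with familywise error probabilities at most $\alpha$ and $\beta$. To first order, it is known that a single policy makes its $k$th signal declaration as early as an oracle that knows the signals. We determine the actual cost of not knowing them, up to an additive constant. Each noise stream contributes an explicit logarithm of the time that would have been saved had it been a signal. One rule attains this cost for every set of signals and every $k$ up to their number: sample the undecided stream that minimizes $|\log\alpha|/I_i+e^{-x_i}$, where $I_i$ is its signal Kullback–Leibler divergence and $x_i$ is its log-likelihood ratio. Any policy that gains on this rule under one set of signals loses exponentially more under another. Consequently, the rule is Bayes optimal up to a constant for every prior of full support. The minimax excess over the oracle is $\kappa^*(\log L-\log\log L)+O(1)$, where $L=|\log\alpha|$ and the explicit constant $\kappa^*$ vanishes only when all $I_i$ are equal. For identical streams the rule follows the leader. We show that it is then exactly the best symmetric sampling rule for local sequential probability ratio tests, for all distributions, thresholds, numbers of signals and $k$.

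## I. Introduction

Suppose that a receiver can listen to one of several channels at a time and must report the occupied ones. Each report can be acted upon immediately. Hence the times of the first, second and later reports matter, in addition to the length of the whole search.

Most of the theory of such problems concerns a single terminal decision. First-order optimal designs go back to Chernoff [2] and were developed for multiple streams in [3], [4]. Higher-order results are given in [5]–[7] for sequential design, and in [8] for multiple testing in which every stream is observed at every instant.

Xing and Fellouris [1] introduced the criterion studied here: the expected time until the $k$th signal declaration or termination, whichever comes first. Let $B$ be the set of signals and $L=|\log\alpha|$. Let $I_{(1)}(B)\ge I_{(2)}(B)\ge\cdots$ be the Kullback–Leibler (KL) divergences of the signals. For $k\le|B|$, they showed that the optimal value is asymptotic to $\sum_{l\le k}L/I_{(l)}(B)$, the time needed by an oracle that tests the easiest signals first. They attained it with a two-phase rule, which sets a stream aside when its log-likelihood ratio (LLR) falls to a level $-b'$. Every $b'\to\infty$ with $b'=o(L)$ works, and they suggested $b'$ of order $\log L$ by balancing two terms of an upper bound.

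To first order, then, ignorance of $B$ is free, and very different amounts of exploration are equally good. We ask *what this ignorance really costs, and which sampling rule pays no more than that*. Up to an additive constant, the best attainable expected time turns out to be

$$
\sum_{l=1}^k\frac{L}{I_{(l)}(B)}+\sum_{j\notin B}\frac1{J_j}\log\left(1+L\Big(\frac1{I_{(k)}(B)}-\frac1{I_j}\Big)^{+}\right),\tag{1}
$$

where $I_j$ and $J_j$ are the KL divergences of stream $j$ as a signal and as a noise.

Specifically, a rule with no phases and no tuning parameter attains (1) for all $B$ and $k\le |B|$. Conversely, suppose that a policy satisfies the error constraints and improves on (1) by a large amount $y$ for some $B$. Then it exceeds (1) by an amount exponential in $y$ for another set of signals. The constants do not depend on the gaps between the $I_i$, so ties and near-ties are covered. We deduce the Bayes and minimax performance up to $O(1)$, and the trade-off between the last declaration and the earlier ones.

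When the streams are identical, the second sum in (1) vanishes and our rule samples the stream with the largest LLR. This is the follow-the-leader rule of [3]. In this case we remove the additive constant as well. For any fixed local thresholds, following the leader is exactly optimal among symmetric sampling rules, for every $B$ and $k$.

Several ideas come from the bandit literature. Our lower bound combines the stream-by-stream argument of [1] with the change of measure of Lai and Robbins [9], in the form given in [10]. Terms of order $\log L$ appear in the upper bounds for good-arm identification in [11], without a matching lower bound. Our rule is modeled on the Gittins index [12] and its versions for hitting problems [13], [14]. Those results optimize the sampling of independent Markov chains. They do not cover dependent priors on $B$ or competitors with other decision rules.

The exact result uses the interchange argument of index theory [12], [15]. Related optimality results for myopic rules concern independent arms [16], [17], a single good arm [18], [19], or a single signal observed in continuous time [20], [21]. Fixing an arbitrary number of signals makes the streams dependent, and discrete observations overshoot the thresholds. The new step that handles both difficulties is Lemma D.3.

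Section II formulates the problem, and Section III gives the lower bounds. Section IV introduces the proposed rule and establishes its optimality. Section V treats identical streams, Section VI presents examples, and Section VII concludes. The longer proofs and the supporting lemmas are in the appendices.

## II. Problem formulation

There are $K\ge2$ independent streams of i.i.d. observations. Stream $i\in[K]$ has density $g_i$ if it is a *signal* and $f_i$ if it is a *noise*. We write $\mathrm P_B$ and $\mathrm E_B$ when the set of signals is $B$. Let $X_i(n)$ be the $n$th observation taken from stream $i$, and set

$$
\lambda_i(n):=\sum_{t=1}^n\log\frac{g_i(X_i(t))}{f_i(X_i(t))},\qquad I_i:=\mathrm E_{\{i\}}[\lambda_i(1)],\qquad J_i:=-\mathrm E_\emptyset[\lambda_i(1)].
$$

We always assume that $I_i,J_i\in(0,\infty)$.

### A. Policies and error constraints

We use the formulation of [1]. At each time, a policy samples one stream, chosen on the basis of past observations and independent randomization. It may then irrevocably declare that stream a signal. Let $D(n)$ be the set of streams declared by time $n$, and let $N_i(n)$ be the number of observations taken from stream $i$. The current LLR of stream $i$ is $x_i(n):=\lambda_i(N_i(n))$.

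The policy ends at a stopping time $T_{\rm stop}$. It belongs to $\Delta(\alpha,\beta)$ if, for every $B$, this time is $\mathrm P_B$-a.s. finite and

$$
\mathrm P_B\big(D(T_{\rm stop})\setminus B\ne\emptyset\big)\le\alpha,\qquad \mathrm P_B\big(B\setminus D(T_{\rm stop})\ne\emptyset\big)\le\beta .
$$

Let $T_k$ be the time of the $k$th declaration, with $T_k=\infty$ if there is none. Put

$$
U_k:=T_k\wedge T_{\rm stop},\qquad \mathcal J_{B,k}:=\inf_{\delta\in\Delta(\alpha,\beta)}\mathrm E_B[U_k].
$$

The policies approaching this infimum may be tailored to $B$. We measure the cost of not knowing $B$ by the *excess*

$$
R_{B,k}(\delta):=\mathrm E_B[U_k]-\mathcal J_{B,k}\ge0,\qquad \delta\in\Delta(\alpha,\beta).
$$

### B. Active SPRTs

Given $a,b>0$, call a stream *undecided* while its LLR lies in $(-b,a)$. An *active sequential probability ratio test (SPRT)* samples only undecided streams. It declares a stream a signal when its LLR is at least $a$, discards it when its LLR is at most $-b$, and stops when no stream is undecided. Whatever its sampling rule, it belongs to $\Delta(\alpha,\beta)$ when

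$$
a=L+\log K,\qquad b=|\log\beta|+\log K,\qquad L:=|\log\alpha| \tag{2}
$$

[1, Theorem IV.1]. A *leader* is an undecided stream whose LLR is the largest among the undecided streams.

### C. Assumptions and notation

In Sections III and IV we assume that, for some $\epsilon\in(0,1)$,

$$
I_i,J_i\ge\epsilon\ \text{ and }\ \mathrm E_B[\lambda_i(1)^2]\le1/\epsilon\ \text{ for all } i,B,\qquad\qquad \beta L\le1.\tag{3}
$$

The letter $C$ denotes positive constants that depend only on $K$ and $\epsilon$ and may change from line to line.

Let $c_i:=1/I_i$, and let $c_{(1)}(B)\le\cdots\le c_{(|B|)}(B)$ be the ordered values of $c_i$, $i\in B$. For $1\le k\le|B|$, define

$$
\Lambda_{B,k}:=L\sum_{l=1}^kc_{(l)}(B),\qquad \gamma_j^{B,k}:=\big(c_{(k)}(B)-c_j\big)^+,\qquad H_{B,k}(u):=\sum_{j\notin B}\frac{\log(1+u\gamma_j^{B,k})}{J_j}.
$$

Thus (1) equals $\Lambda_{B,k}+H_{B,k}(L)$. Note that $L\gamma_j^{B,k}=\Lambda_{B,k}-\Lambda_{B\cup\{j\},k}$ is the time the oracle would save if the noise $j$ were a signal.

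*Remark 1.* The condition $\beta L\le1$ holds when $\beta\le\alpha$. Unlike the rate condition in [1], it allows $\beta$ to vanish arbitrarily fast. Some such condition is needed at our level of precision, because terminating at once with probability $\beta/2$ saves time of order $\beta L$.

*Remark 2.* In Sections III and IV only $k\le|B|$ is considered. For $k>|B|$ and small error levels with $\alpha|\log\beta|\le1$, every active SPRT with thresholds (2) has bounded excess, by [1, Theorem III.1] and Lemma D.2.

## III. Universal lower bounds

We first locate the performance of the oracle.

**Proposition III.1.** *Assume (3). For $1\le k\le|B|$, we have $|\mathcal J_{B,k}-\Lambda_{B,k}|\le C$.*

*Proof.* See Appendices A and B. ∎

Thus no logarithmic term appears when one set $B$ is considered at a time. It appears when the same policy has to perform well under different sets. Put $\kappa:=\sum_{j=1}^K1/J_j$, and let

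$$
W_k(\delta):=\max_{B:\,|B|\ge k}\big(\mathrm E_B[U_k]-\Lambda_{B,k}-H_{B,k}(L)\big)^+
$$

be the largest amount by which $\delta$ exceeds (1).

**Theorem III.1.** *Assume (3). For every $\delta\in\Delta(\alpha,\beta)$ and $1\le k\le|B|$,*

$$
\mathrm E_B[U_k]\ge\Lambda_{B,k}+H_{B,k}(L)-\kappa\log\big(1+W_k(\delta)\big)-C\tag{4}
$$

*and*

$$
R_{B,k}(\delta)\ge\sum_{j\notin B}\frac1{J_j}\log^+\left(\frac{1+L\gamma_j^{B,k}}{1+R_{B\cup\{j\},k}(\delta)}\right)-C.\tag{5}
$$

*Proof.* See Appendix A. ∎

By (4), a policy that improves on (1) by $y$ under some set of signals has $W_k(\delta)\ge e^{(y-C)/\kappa}-1$. Both bounds involve a single value of $k$. The cost therefore comes from ignorance of $B$, and it would remain if only one declaration time were of interest.

The bounds have the following interpretation. Suppose that stream $j$, when it is a signal, is absent from the first $k$ declarations with probability $p$. This wastes about $pL\gamma_j^{B,k}$ observations under $B\cup\{j\}$. It also requires about $|\log p|/J_j$ observations of stream $j$ under $B$. Keeping the first quantity bounded forces the $j$th term of $H_{B,k}(L)$.

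## IV. Quick detection up to an additive constant

### A. The proposed sampling rule

For $\eta\in[0,1]$, let $\delta^\eta$ be the active SPRT with thresholds (2) that, at time $n$, samples an undecided stream minimizing

$$
\eta\,\frac{L}{I_i}+e^{-x_i(n-1)}.\tag{6}
$$

Ties are broken arbitrarily. **The proposed policy is $\delta^1$.** Its index adds the time needed to declare stream $i$, if it is a signal, to the likelihood ratio in favor of its being a noise. The policy $\delta^0$ follows the leader. Intermediate values of $\eta$ are used below for the minimax problem and the trade-off.

Under $\delta^1$, an undecided stream $j$ gives way to an unexplored, more difficult stream $i$ when its LLR falls to $-\log(1+L(c_i-c_j))$. The depth of exploration thus depends on the pair of streams, and it is zero when they are equally difficult.

Let $n_{B,k}\le K^2$ be the number of pairs $l\le k<l'\le|B|$ with $c_{(l)}(B)<c_{(l')}(B)$.

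**Theorem IV.1.** *Assume (3). For $\eta\in[0,1]$ and $1\le k\le|B|$, the policy $\delta^\eta$ satisfies*

$$
\mathrm E_B[U_k]\le\Lambda_{B,k}+H_{B,k}(\eta L)+\frac{n_{B,k}}\eta+C,\tag{7}
$$

*with the conventions $0/0=0$ and $n/0=\infty$ for $n>0$.*

*Proof.* See Appendix B. ∎

**Corollary IV.1.** *Assume (3). The proposed policy satisfies*

$$
\big|\mathrm E_B[U_k]-\Lambda_{B,k}-H_{B,k}(L)\big|\le C\qquad\text{for all }B\text{ and }1\le k\le|B|.
$$

*Moreover, let $\pi$ be any probability distribution on these pairs $(B,k)$, with smallest mass $\pi_{\min}>0$. The proposed policy attains*

$$
\inf_{\delta\in\Delta(\alpha,\beta)}\sum_{B,k}\pi_{B,k}\,\mathrm E_B[U_k]
$$

*to within $C(1+|\log\pi_{\min}|)$.*

*Proof.* By (7), $W_k(\delta^1)\le C$, so (4) gives the first claim.

Now take any $\delta$ with finite weighted risk and fix $k$. Apply (4) to every $B$, except for one set attaining $W_k=W_k(\delta)$ if $W_k>0$. This gives

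$$
\sum_B\pi_{B,k}\big(\mathrm E_B[U_k]-\Lambda_{B,k}-H_{B,k}(L)\big)\ge\pi_{\min}W_k-\kappa\log(1+W_k)-C\ge-\kappa\log^+\frac{\kappa}{\pi_{\min}}-C.
$$

Sum over $k$ and compare with the first claim. ∎

The policy does not depend on $\pi$, and $\pi$ may make the streams arbitrarily dependent.

### B. The excess over the oracle

Now fix the densities and let $\alpha\to0$ with $\beta L\le1$. Define

$$
\kappa_{B,k}:=\sum_{j\notin B:\ I_j>I_{(k)}(B)}\frac1{J_j},\qquad \kappa^*:=\sum_{j:\ I_j>\min_iI_i}\frac1{J_j}.
$$

Then $\kappa_{B,k}\le\kappa^*$, and $H_{B,k}(u)=\kappa_{B,k}\log u+O(1)$ for $u\ge1$. Write $R_{\max}(\delta)$ for the maximum of $R_{B,k}(\delta)$ over all $B$ and $1\le k\le|B|$.

**Corollary IV.2.**

*(i) The proposed policy has $R_{B,k}=\kappa_{B,k}\log L+O(1)$. Every family of policies in $\Delta(\alpha,\beta)$ with $R_{\max}\le L^{o(1)}$ has $R_{B,k}\ge(\kappa_{B,k}-o(1))\log L$.*

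*(ii) The minimax excess is*

$$
\inf_{\delta\in\Delta(\alpha,\beta)}R_{\max}(\delta)=\kappa^*(\log L-\log\log L)+O(1).
$$

*It is bounded if and only if $I_1=\cdots=I_K$.*

*(iii) Suppose that $\kappa^*>0$. For non-empty $B$, uniformly in $3\kappa^*\log L\le\rho\le L$,*

$$
\inf\big\{R_{B,|B|}(\delta):\ \delta\in\Delta(\alpha,\beta),\ R_{\max}(\delta)\le\rho\big\}=\kappa_{B,|B|}\log(L/\rho)+O(1),
$$

*and one policy attains this for all $B$.*

*Proof.* Part (i) follows from Proposition III.1, Corollary IV.1 and (5).

For (ii), apply (5) with $k=1$ and $B=\{i\}$, where $I_i$ is smallest. We obtain

$$
R_{\max}\ge\kappa^*\big(\log L-\log(1+R_{\max})\big)-O(1).
$$

This gives the lower bound when $R_{\max}\le\kappa^*\log L$. Otherwise there is nothing to prove.

For the upper bound, let $\zeta:=\min_j1/J_j$ and take $\eta=2K^2/(\zeta\log L)$. If every stream of $B$ has the smallest divergence, then $n_{B,k}=0$, and (7) gives the claim. Otherwise $\kappa_{B,k}\le\kappa^*-\zeta$, and (7) gives

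$$
R_{B,k}\le(\kappa^*-\zeta)(\log L-\log\log L)+\tfrac\zeta2\log L+O(1).
$$

This is eventually less than $\kappa^*(\log L-\log\log L)$.

For (iii), the lower bound is (5). For the upper bound take $\eta=2K^2/\rho$. Then (7) gives $R_{\max}\le\rho/3+\rho/2+O(1)\le\rho$ for large $L$. Since $n_{B,|B|}=0$, it also gives the stated value. ∎

*Remark 3.* By (7) with $\eta=0$, following the leader has bounded excess for $k=|B|$. It has bounded excess for all $k\le|B|$ when the $I_i$ are equal. If instead $I_j>I_i$, then (5) shows that *every* policy with bounded $R_{\{i\},1}$ has $R_{\{i,j\},1}$ of order at least $L$. Hence, with unequal divergences, bounded excess for the last signal is incompatible with first-order optimality for the earlier ones. The simulations in [1] show following the leader ahead at $k=|B|$ and behind at smaller $k$. Asymptotically, no policy escapes this trade-off.

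## V. Exact optimality for identical streams

Suppose now that $f_i=f$ and $g_i=g$ for all $i$, so that (6) follows the leader. In this section the thresholds $a,b>0$ are arbitrary and (3) is not assumed. All active SPRTs with these thresholds have the same error probabilities and the same distribution of $T_{\rm stop}$. They differ in how early they make their declarations.

Write $\overline{\mathrm E}_m:=\binom Km^{-1}\sum_{|B|=m}\mathrm E_B$.

**Theorem V.1.** *For every $0\le m\le K$ and $k\in[K]$, following the leader minimizes $\overline{\mathrm E}_m[U_k]$ among all active SPRTs with thresholds $a,b$.*

*Suppose also that $\lambda_1(1)$ has support $\mathbb R$. Then a rule is strictly worse if, with positive probability, it samples a non-leader when exactly $k-1$ declarations have been made.*

*Proof.* See Appendix C. ∎

Call a sampling rule *symmetric* if its law is unchanged when the streams are relabeled. Any rule becomes symmetric if the labels are first shuffled at random.

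**Corollary V.1.** *Among active SPRTs with thresholds $a,b$, following the leader with uniformly random tie-breaking*

*(i) minimizes $\mathrm E_B[U_k]$ over symmetric rules, simultaneously for all $B$ and $k$;*

*(ii) minimizes $\max_{|B|=m}\mathrm E_B[U_k]$ over all rules, simultaneously for all $m$ and $k$.*

*Proof.* A symmetric rule has $\mathrm E_B[U_k]=\overline{\mathrm E}_{|B|}[U_k]$. For any rule, the maximum in (ii) is at least $\overline{\mathrm E}_m[U_k]$. ∎

*Remark 4.* Optimality under independent priors would compare only binomial mixtures of the quantities $\overline{\mathrm E}_m[U_k]$. The frequentist statements in Corollary V.1 require the comparison for each $m$ separately.

*Remark 5.* For identical Gaussian streams, the two-phase rule of [1] with any $b'>0$ and shuffled labels is strictly worse than following the leader, for every $B$ and every $k<K$. Indeed, with positive probability it declares its first $k-1$ streams and then samples the $k$th at a negative LLR while another stream is still at zero.

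## VI. Examples

### A. A Gaussian model with ties

The numerical study in [1] has ten unit-variance Gaussian streams with noise mean zero. Their signal means are $1.5$, $1.25$, $1$, $0.75$ and $0.5$, each occurring twice, and $B=\{2,4,6,8,10\}$. For $\alpha=\beta\to0$, the coefficients of $\log L$ in the excess are as follows, to two decimals.

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Proposed policy, $\kappa_{B,k}$ | 0 | 0.89 | 2.17 | 4.17 | 7.72 |
| Two-phase rule with $b'=\log a$, lower bound | 0.89 | 2.17 | 4.17 | 7.72 | 15.72 |

To obtain the second row, consider a noise $j<2k$. Unless an earlier noise is falsely declared, the two-phase rule completes its first visit to $j$ by time $U_k$. The length of this visit is independent of the earlier streams. By Lemmas D.1 and D.2, its mean is at least $((1-e^{-a})b'-\log2)/J_j$. The signals contribute at least $\Lambda_{B,k}-C$, by (8) below.

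### B. Near-ties

Since $C$ does not depend on the gaps, the model may vary with $\alpha$ subject to (3). Let $K=3$, $c_2-c_1=L^{-1/2}$ and $c_3-c_1=1$. Up to $O(1)$, the excess of the proposed policy for $k=1$ is $(\log L)/(2J_1)$ when $B=\{2\}$. It is $(1/J_1+1/J_2)\log L$ when $B=\{3\}$. Stream 1 is thus explored to two different depths.

### C. Theorem V.1 does not extend to stochastic order

Let $K=2$ and $m=1$. On a three-letter alphabet take $g=(0.8,0.15,0.05)$ and $f=(0.2,0.1,0.7)$, with $a=\log6$ and $b=\log2$. The likelihood ratios of the letters are $4$, $3/2$ and $1/14$.

Suppose that stream 1 is sampled first and shows the second letter. Following the leader then gives $T_1\le3$ with probability $0.92$ if $B=\{1\}$ and $0.22$ if $B=\{2\}$. Alternatively, sample stream 2 next. Stay with it if it shows the first letter, and return to stream 1 otherwise. The two probabilities become $0.70$ and $0.80$.

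The average probability of $\{T_1\le3\}$ therefore increases by $\frac12(0.1\cdot0.58-0.15\cdot0.22)=1/80$. The same holds for $\{U_1\le3\}$, because the probability of terminating by time 3 without a declaration does not depend on the rule.

## VII. Conclusion and future directions

We have determined, up to an additive constant, the cost of not knowing which streams are signals, and have attained it with the index (6). For identical streams the same rule is exactly optimal among symmetric active SPRTs.

The constant term in (1) remains unidentified, and we have not optimized the dependence of $C$ on $K$. The exact result holds for fixed local thresholds and does not assert optimality in all of $\Delta(\alpha,\beta)$. It would also be of interest to find the analogue of (1) when several streams can be sampled at once.

## Appendix A. Proof of the lower bounds

Fix $\delta\in\Delta(\alpha,\beta)$ and $k$, and write $U=U_k$. For $|B|\ge k$ and $i\in B$, let $p_{B,i}:=\mathrm P_B(i\notin D(U))$. Set $M_B:=0$ if $|B|=k$, and otherwise

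$$
M_B:=L\sum_{i\in B}p_{B,i}\big(c_{(k+1)}(B)-c_i\big)^+.
$$

*1) Observations from signals.* Let $q_i:=1-p_{B,i}$. We start from two facts used in [1].

First, $\mathrm P_{B\setminus\{i\}}(i\in D(U))\le\alpha$, so Lemma D.1 gives $\mathrm E_B[N_i(U)]\ge c_i(q_iL-\log2)$. Second, on $\{D(T_{\rm stop})=B\}$ the set $D(U)$ consists of $k$ signals. Hence $\sum_{i\in B}q_i\ge k(1-\alpha-\beta)$.

Let $c:=c_{(k+1)}(B)$ if $|B|>k$, and $c:=c_{(k)}(B)$ otherwise. Then

$$
q_ic_i\ge cq_i-(c-c_i)^++p_{B,i}(c-c_i)^+,\qquad \sum_{i\in B}(c-c_i)^+=kc-\sum_{l=1}^kc_{(l)}(B).
$$

Summing over $i\in B$ and using $L(\alpha+\beta)\le2$, we obtain

$$
\sum_{i\in B}\mathrm E_B[N_i(U)]\ge\Lambda_{B,k}+M_B-C.\tag{8}
$$

This proves the lower bound in Proposition III.1.

*2) Observations from noises.* Let $j\notin B$ have $\gamma:=\gamma_j^{B,k}>0$. Put $B':=B\cup\{j\}$ and $p:=p_{B',j}$. Since $c_j<c_{(k)}(B)$, we have $c_{(k+1)}(B')=c_{(k)}(B)$. Therefore $L\gamma p\le M_{B'}$, and so $p(1+L\gamma)\le1+M_{B'}$.

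The event $\{j\notin D(U)\}$ has probability at least $1-\alpha$ under $\mathrm P_B$, and probability $p$ under $\mathrm P_{B'}$. By Lemma D.1,

$$
J_j\,\mathrm E_B[N_j(U)]\ge(1-\alpha)\log^+\left(\frac{1+L\gamma}{1+M_{B'}}\right)-\log2.
$$

The factor $1-\alpha$ can be dropped at the cost of a constant, because $\alpha\log(1+L\gamma)\le\alpha L/\epsilon\le1/\epsilon$. Since $U=\sum_iN_i(U)$, adding (8) gives

$$
\mathrm E_B[U]\ge\Lambda_{B,k}+M_B+\sum_{j\notin B}\frac1{J_j}\log^+\left(\frac{1+L\gamma_j^{B,k}}{1+M_{B\cup\{j\}}}\right)-C.\tag{9}
$$

*3) Proof of (4).* Let $M:=\max_{|B|\ge k}M_B<\infty$. By (9),

$$
\mathrm E_B[U]-\Lambda_{B,k}-H_{B,k}(L)\ge M_B-\kappa\log(1+M)-C.\tag{10}
$$

Choosing $B$ with $M_B=M$ yields $W_k(\delta)\ge M-\kappa\log(1+M)-C\ge M/2-C$. Thus $1+M\le C(1+W_k(\delta))$. Substitute this into (10) and use $M_B\ge0$.

*4) Proof of (5).* We use the bound $\mathcal J_{B,k}\le\Lambda_{B,k}+C$, proved independently in Appendix B. Together with (8), it gives $1+M_{B'}\le C(1+R_{B',k}(\delta))$ whenever $|B'|\ge k$. Substituting both bounds into (9) proves (5). ∎

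## Appendix B. Proof of the upper bounds

Fix $1\le k\le|B|$ and write $U=U_k$. Let $B_k\subseteq B$ consist of $k$ signals with the smallest $c_i$.

**Upper bound in Proposition III.1.** Let $\tau_i$ be the exit time of $\lambda_i$ from $(-b,a)$, with thresholds (2). Consider the active SPRT that finishes the streams of $B_k$ first. Then

$$
U\le\sum_{i\in B_k}\tau_i+1\{\text{some stream of }B_k\text{ is discarded}\}\sum_{j\notin B_k}\tau_j.
$$

By independence and Lemma D.2, $\mathrm E_B[U]\le\Lambda_{B,k}+C+Ce^{-b}(1+a+b)$. The last term is bounded because $\beta L\le1$. ∎

**Proof of Theorem IV.1.**

*1) Undeclared streams have non-positive LLRs at time $U$.* Suppose that a stream is sampled at a non-positive LLR and moves into $(0,a)$. Its index (6) was minimal and has strictly decreased, while the other indices have not changed. It is therefore the unique minimizer until its LLR leaves $(0,a)$.

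Thus, whenever a stream is sampled, no other undecided stream has a positive LLR. This proves the claim when $U=T_k$. When $U=T_{\rm stop}$, all undeclared streams have LLRs at most $-b$.

*2) Observations from signals.* Let $i\in B$. The event $\{N_i(U)\ge n\}$ is independent of $X_i(n)$, and $N_i(U)\le\tau_i$ is integrable. Wald's identity, step 1 and the overshoot bound in Lemma D.2 give

$$
I_i\,\mathrm E_B[N_i(U)]=\mathrm E_B[x_i(U)]\le a\,\mathrm P_B(i\in D(U))+C.
$$

Since $|D(U)|\le k$, the declared signals outside $B_k$ can be matched to distinct undeclared members of $B_k$. Consequently,

$$
\sum_{i\in B}\mathrm E_B[N_i(U)]\le\Lambda_{B,k}+\sum_{j\in B_k}\sum_{i\in B\setminus B_k}L(c_i-c_j)\,\mathrm P_B\big(i\in D(U),\,j\notin D(U)\big)+C.\tag{11}
$$

On the event in (11), consider the first time stream $i$ is sampled. Its index is then $\eta Lc_i+1$. Stream $j$ has either been discarded or is undecided with $e^{-x_j}\ge1+\eta L(c_i-c_j)$. By Lemma D.2, the probability in (11) is at most

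$$
e^{-b}+\frac1{1+\eta L(c_i-c_j)}.
$$

Each of the $n_{B,k}$ pairs with $c_i>c_j$ therefore contributes at most $C+1/\eta$. The other pairs contribute zero. Hence the left side of (11) is at most $\Lambda_{B,k}+n_{B,k}/\eta+C$.

*3) Observations from noises.* Put $\mu:=\max_{s\in B_k}\sup_{n\ge0}(-\lambda_s(n))\ge0$. By Lemma D.2, $\mathrm E_B[\mu]\le k$.

Suppose that a noise $j$ is sampled at a time $n\le U$. Some $s\in B_k$ has not been declared by time $n-1$. If $s$ is undecided, then (6) gives

$$
e^{-x_j(n-1)}\le\eta L(c_s-c_j)+e^{\mu}\le\big(1+\eta L\gamma_j^{B,k}\big)e^{\mu}.
$$

If $s$ has been discarded, then $-x_j(n-1)<b\le\mu$, and the same final bound holds. Thus

$$
N_j(U)\le\inf\big\{n\ge1:\ -\lambda_j(n)>\log(1+\eta L\gamma_j^{B,k})+\mu\big\}.
$$

Since $\mu$ is independent of stream $j$, Lemma D.2 gives $\mathrm E_B[N_j(U)]\le J_j^{-1}\log(1+\eta L\gamma_j^{B,k})+C$. Summing over $j\notin B$ and adding the bound of step 2 proves (7). ∎

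## Appendix C. Proof of exact optimality

We prove Theorem V.1. Fix $m$ and $k$.

*1) Reduction to one deviation.* Let $B$ be uniform on the sets of size $m$. Under any sampling rule, when the vector of LLRs is $x$, the posterior probability of such a set $B$ is proportional to $\exp(\sum_{i\in B}x_i)$. Let $\mathrm E^x$ denote expectation when $B$ has this law and the LLRs start at $x$.

Let $U$ be the time until at least $k$ coordinates are $\ge a$ or none is undecided. Call $x$ *terminal* if $U=0$. Under every rule, $U$ is at most the sum of the exit times of the $K$ walks $\lambda_i$ from $(-a-b,a+b)$. Hence $\mathrm E^x[U]$ is bounded uniformly in $x$ and in the rule.

Let $V(x)$ be the value of $\mathrm E^x[U]$ when the leader is followed. It does not depend on how ties are broken: by symmetry of the posterior, the multiset of LLRs has the same transition law whichever leader is sampled.

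For undecided $j$, let $Q_j(x)$ be the value when $j$ is sampled once and the leader is followed afterwards. Put $\ell_j:=Q_j-V$. This function is bounded, and it vanishes if $x$ is terminal or $j$ is a leader. For a rule that samples stream $S(n)$ at time $n$, telescoping gives

$$
\overline{\mathrm E}_m[U_k]-V(0)=\overline{\mathrm E}_m\left[\sum_{n=1}^{U_k}\ell_{S(n)}\big(x(n-1)\big)\right].\tag{12}
$$

It therefore suffices to prove that $\ell_j\ge0$.

*2) An interchange.* Let $x$ be non-terminal. Let $i$ be a leader, with $x_i=h$, and let $j$ be undecided, with $x_j=y<h$. A *run* of a stream consists of sampling it once and then continuing while its LLR lies in $(h,a)$. Let $\sigma_i,\sigma_j$ be the lengths of the runs of $i$ and $j$. Let $\chi_i,\chi_j$ indicate that they end at or above $a$.

Compare two plans, both of which follow the leader after the two runs.

- *Run $j$, then run $i$.* Every observation after the first is taken from a leader, so the value is $Q_j(x)$.
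- *Run $i$, then run $j$.* Let $x'$ be the state after the first run. All undecided coordinates of $x'$ are at most $h$, so the value is $\mathrm E^x[\sigma_i+Q_j(x')]$.

Let $G(x)$ be the first value minus the second. Since $V(x)=\mathrm E^x[\sigma_i+V(x')]$,

$$
\ell_j(x)=G(x)+\mathrm E^x[\ell_j(x')].\tag{13}
$$

Give each stream the same observations under both plans. The plans then reach the same state at time $\sigma_i+\sigma_j$. If fewer than $k-1$ declarations have been made at $x$, neither plan reaches $U$ before that time, so $G(x)=0$. If exactly $k-1$ have been made, checking the four values of $(\chi_i,\chi_j)$ gives

$$
G(x)=\mathrm E^x[\chi_i\sigma_j-\chi_j\sigma_i].
$$

Let $\theta,\theta'\in\{0,1\}$ indicate whether $i$ and $j$ are signals. Their joint posterior probability has the form $\omega_{\theta+\theta'}\,e^{\theta h+\theta'y}$, where $\omega_0,\omega_1,\omega_2\ge0$ are not all zero. Given $(\theta,\theta')$, the two runs are independent. In the notation of Lemma D.3, it follows that

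$$
G(x)=\sum_{s=0}^2\omega_s\sum_{\theta+\theta'=s}\big(p_\theta(h)\,t_{\theta'}(y)-t_\theta(h)\,p_{\theta'}(y)\big)\ge0.
$$

*3) Conclusion.* By (13), $\ell_j(x)\ge\mathrm E^x[\ell_j(x')]$. Iterate this inequality along successive runs of leaders, stopping when $j$ becomes a leader or the state becomes terminal. This takes finitely many runs almost surely, and $\ell_j$ then vanishes. Bounded convergence gives $\ell_j(x)\ge0$, which proves optimality.

Equation (13) now also gives $\ell_j(x)\ge G(x)$. Under the support condition, Lemma D.3 shows that $G(x)>0$ when exactly $k-1$ declarations have been made. The strict inequality follows from (12). ∎

## Appendix D. Supporting lemmas

The first two lemmas are standard.

**Lemma D.1** ([10, Lemma 1]; see also [1, Appendix A]). *Let $B$ and $B'$ differ only in stream $i$. Let $U$ be a stopping time that is a.s. finite under both, and let $\Gamma$ be an event determined by time $U$. If $i\in B$, then*

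$$
I_i\,\mathrm E_B[N_i(U)]\ge d\big(\mathrm P_B(\Gamma),\mathrm P_{B'}(\Gamma)\big)\ge\mathrm P_B(\Gamma)\,|\log\mathrm P_{B'}(\Gamma)|-\log2,
$$

*where $d$ is the binary KL divergence. If $i\notin B$, the same holds with $J_i$ in place of $I_i$.*

**Lemma D.2.** *Let $u\ge0$. If stream $i$ is a signal, then $\mathrm P_B(\inf_{n\ge0}\lambda_i(n)\le-u)\le e^{-u}$. Under (3), the first time $\nu\ge1$ at which $\lambda_i>u$, or at which $\lambda_i\ge u$, satisfies*

$$
I_i\,\mathrm E_B[\nu]=\mathrm E_B[\lambda_i(\nu)]\le u+\epsilon^{-2}.
$$

*If stream $i$ is a noise, the same holds for $-\lambda_i$ and $J_i$.*

*Proof.* The first claim is the maximal inequality for the mean-one martingale $e^{-\lambda_i(n)}$. The second follows from Wald's identity and Lorden's inequality [22]. The latter states that, for increments $Z$ with positive mean, the expected overshoot of any level $u\ge0$ is at most $\mathrm E[(Z^+)^2]/\mathrm E[Z]$. ∎

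For the last lemma, consider a single stream. Write $\mathrm E_0$ when it is a noise and $\mathrm E_1$ when it is a signal, and let $Z:=\lambda(1)$. Fix $h<a$. For a starting point $z\le h$, put

$$
Y_n:=z+\lambda(n),\qquad\sigma:=\inf\{n\ge1:Y_n\notin(h,a)\},\qquad\chi:=1\{Y_\sigma\ge a\},
$$

$$
p_\theta(z):=e^{\theta z}\,\mathrm E_\theta[\chi],\qquad t_\theta(z):=e^{\theta z}\,\mathrm E_\theta[\sigma],\qquad\theta\in\{0,1\}.
$$

These quantities are positive and finite, because $Z>0$ with positive probability under both laws.

**Lemma D.3.** *For $y<h<a$ and each $s\in\{0,1,2\}$,*

$$
\sum_{\theta+\theta'=s}\big(p_\theta(h)\,t_{\theta'}(y)-t_\theta(h)\,p_{\theta'}(y)\big)\ge0.\tag{14}
$$

*The inequality is strict if $Z$ has support $\mathbb R$.*

*Proof.* We express (14) through an auxiliary stopping problem. In the case $s=1$, each type of stream receives the reward at which the *other* type breaks even.

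*1) Weights and rewards.* For $\theta\in\{0,1\}$ with $s-\theta\in\{0,1\}$, set

$$
w_\theta:=p_{s-\theta}(h),\qquad r_\theta:=t_{s-\theta}(h)/p_{s-\theta}(h).
$$

For the remaining value of $\theta$, if any, set $w_\theta:=0$ and $r_\theta:=r_{1-\theta}$. Define

$$
F(z):=\sum_{\theta=0}^1w_\theta\big(r_\theta\,p_\theta(z)-t_\theta(z)\big).
$$

The left side of (14) is $-F(y)$. Exchanging $\theta$ and $\theta'$ in (14) shows that $F(h)=0$.

We claim that $0<r_0\le r_1$. Only the case $s=1$ needs proof. Starting from $z=h$, a change of measure gives

$$
p_1(h)=\mathrm E_0[e^{Y_\sigma}\chi]\ge e^ap_0(h),\qquad t_1(h)=\sum_{n\ge0}\mathrm E_0\big[e^{Y_n}1\{\sigma>n\}\big]\le e^at_0(h).
$$

Hence $r_0=t_1(h)/p_1(h)\le t_0(h)/p_0(h)=r_1$.

*2) A monotone Markov chain.* Let $q(z):=w_1e^z/(w_0+w_1e^z)$. Let $\tilde{\mathrm E}^z$ denote expectation when $Y_0=z$ and the stream is a signal with probability $q(z)$. The posterior probability of a signal is then $q(Y_n)$, and $Y$ is a Markov chain with kernel

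$$
\Pi\varphi(z)=(1-q(z))\,\mathrm E_0[\varphi(z+Z)]+q(z)\,\mathrm E_1[\varphi(z+Z)].
$$

If $\varphi$ is bounded and non-decreasing, so is $\Pi\varphi$. Indeed, $q$ and both expectations are non-decreasing in $z$, and Chebyshev's covariance inequality gives

$$
\mathrm E_1[\varphi(z+Z)]=\mathrm E_0[e^Z\varphi(z+Z)]\ge\mathrm E_0[\varphi(z+Z)].
$$

The posterior mean reward $r(z):=r_0+(r_1-r_0)q(z)$ is positive and non-decreasing by step 1, and it satisfies $\Pi r=r$. Moreover,

$$
\Phi(z):=\frac{F(z)}{w_0+w_1e^z}=\tilde{\mathrm E}^z\big[\chi\,r(Y_\sigma)-\sigma\big].
$$

*3) The stopping problem.* Let $v_0:=r\,1_{[a,\infty)}$. Define $v_{n+1}:=r$ on $[a,\infty)$ and $v_{n+1}:=(\Pi v_n-1)^+$ on $(-\infty,a)$. By induction, $0\le v_n\le v_{n+1}\le r$, and each $v_n$ is non-decreasing. Monotonicity across $a$ follows from $v_n\le r$ and the monotonicity of $r$.

Let $v:=\lim_n v_n$ and $\psi:=\Pi v-1$. Then $\psi$ is non-decreasing, and $v=\psi^+$ on $(-\infty,a)$. Write $\psi^-:=\psi^+-\psi$. Summing the conditional increments of $v(Y_n)$ from time 1 to time $\sigma$ gives, for $z\le h$,

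$$
\psi(z)=\Phi(z)+\tilde{\mathrm E}^z\big[(1-\chi)\,\psi^+(Y_\sigma)\big]+\tilde{\mathrm E}^z\left[\sum_{n=1}^{\sigma-1}\psi^-(Y_n)\right].\tag{15}
$$

In particular, $\Phi(z)\le\psi(z)$.

Suppose that $\psi(h)>0$, and take $z=h$ in (15). The first term is zero because $F(h)=0$. The last term is zero because $Y_n>h$ for $1\le n<\sigma$. Since $Y_\sigma\le h$ when $\chi=0$, the middle term is at most $\psi(h)\,\tilde{\mathrm E}^h[1-\chi]<\psi(h)$. This is a contradiction. Therefore

$$
\Phi(y)\le\psi(y)\le\psi(h)\le0,
$$

which proves (14).

Finally, $v(z)\le(r(a)-1)^+<r(a)\le v(z')$ whenever $z<a\le z'$. If $Z$ has support $\mathbb R$, then $y+Z<a\le h+Z$ with positive probability under both laws. The monotonicity argument of step 2 then gives $\psi(y)<\psi(h)$, so (14) is strict. ∎
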